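# How many tiers do we need? Exact equivalence and optimal choice of tiered background knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Different tiered orderings can restrict a Markov equivalence class of DAGs in the same way. Bang and Didelez (2023) proposed a path criterion for when two compatible orderings do so. We show that their criterion can fail on four nodes, and we replace it by a description of *all* orderings equivalent to a given one. The description uses one equality or inequality per edge, needs no compatibility assumption, and remains valid in the presence of arbitrary further knowledge about edges. We also obtain an exact criterion for informativeness and a canonical ordering with the fewest tiers, all computable in linear time. We then determine, in polynomial time, how many tiers are needed to identify a DAG from its CPDAG in the best and in the worst case. Finally, the ordering with $T$ tiers that orients the most edges can be found in polynomial time when a reference DAG is given. Without one, the problem is NP-hard for $T=2$.

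## 1 Introduction

Conditional independencies determine a causal DAG only up to its equivalence class, which is represented by a completed partially directed acyclic graph (CPDAG) (Verma and Pearl, 1990; Andersson et al., 1997). Knowledge about edge directions leads to a smaller class, represented by a maximally oriented partially directed acyclic graph (MPDAG) (Meek, 1995; Perković et al., 2017). A common source of such knowledge is a division of the variables into ordered tiers, such as the waves of a cohort study. Bang and Didelez (2023) showed that the resulting tiered MPDAGs are chain graphs with chordal components. Their main theorem, Theorem 2 of that paper, concerns two orderings that do not contradict each other. It states when they give the same MPDAG, in terms of cross-tier edges on certain unshielded paths.

The comparison matters because tiers are expensive: each one may mean another wave of measurements or another round with an expert. However, a test for a pair of orderings does not tell us which orderings to try. Nor does the polynomial-time equivalence test of Fang et al. (2022) for general pairwise knowledge. We would like to know every ordering that carries the same information as a given one, the smallest number of tiers among them, and the best use of a limited number of tiers.

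Here we answer these questions. Our main result, Theorem 2, describes each class of equivalent orderings by a system of comparisons and says exactly when one ordering is more informative than another. It corrects the criterion of Bang and Didelez, applies to any two orderings, allows any MPDAG as the starting point, and can be checked in linear time. Theorems 3 and 4 use the same structure to optimise over orderings.

Section 2 fixes the setting. Section 3 shows that the orientation of each edge is decided by a single comparison of tiers. Section 4 contains the results on comparing and choosing orderings, and Section 5 relates them to earlier work. Terminology and the known facts that we use are in Sections A and B of the Supplement, and the proofs are in Sections C and D.

## 2 Background knowledge

### 2.1 Restricted equivalence classes

Throughout, $\mathcal C$ is a CPDAG on a set $\mathbf V$ of $p$ nodes, with $m$ edges. Its equivalence class is $[\mathcal C]$, and $\mathcal U$ is the graph formed by its undirected edges.

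We let $\mathcal H$ be any MPDAG obtained from $\mathcal C$ by a consistent set of required and forbidden edges. Thus $[\mathcal H]$ is the non-empty set of DAGs in $[\mathcal C]$ that contain the directed edges of $\mathcal H$, and every undirected edge of $\mathcal H$ takes both directions within $[\mathcal H]$. The graph $\mathcal H$ records what is known before the tiers are used, for example from experiments. The setting of Bang and Didelez (2023) is $\mathcal H=\mathcal C$.

### 2.2 Tiered background knowledge

**Definition 1 (Tiered ordering).** A *tiered ordering* is a map $\tau:\mathbf V\to\{1,2,\dots\}$. Its *number of tiers* is the number of values it takes. A DAG *encodes* $\tau$ if $\tau(u)\le\tau(v)$ for each of its edges $u\to v$. We call $\tau$ *consistent* with $\mathcal H$ if some DAG in $[\mathcal H]$ encodes it.

An edge is *cross-tier* if its ends have different tiers. For consistent $\tau$, let $\mathcal H_\tau$ be the graph with the skeleton of $\mathcal H$ in which an edge is directed exactly when all DAGs in $[\mathcal H]$ that encode $\tau$ agree on it. All cross-tier edges are directed in $\mathcal H_\tau$, so $[\mathcal H_\tau]$ consists of exactly these DAGs.

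**Definition 2 (Equivalence and informativeness).** Let $\sigma$ and $\tau$ be consistent with $\mathcal H$. They are *equivalent* given $\mathcal H$ if $\mathcal H_\sigma=\mathcal H_\tau$. The ordering $\sigma$ is *at least as informative* as $\tau$ if $[\mathcal H_\sigma]\subseteq[\mathcal H_\tau]$, that is, if every directed edge of $\mathcal H_\tau$ is in $\mathcal H_\sigma$. It is *more informative* if the inclusion is strict.

In statements about linear running time, both $\mathcal C$ and $\mathcal H$ are given and the tiers are numbered within $\{1,\dots,p\}$.

## 3 Properties of tiered MPDAGs

For $\mathcal D\in[\mathcal C]$, let $\mathcal D_{\mathcal U}$ be $\mathcal U$ oriented as in $\mathcal D$. The ancestors of any node in $\mathcal D_{\mathcal U}$ are linearly ordered by ancestry (Section C), which justifies the following definition. A single edge counts as an unshielded path.

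**Definition 3 (Origin).** Let $u\to v$ be an edge of $\mathcal D_{\mathcal U}$. Consider the unshielded directed paths in $\mathcal D_{\mathcal U}$ whose last edge is $u\to v$. The *origin* $o(u,v)$ is the earliest ancestor of $v$ at which such a path starts.

The origin depends on $\mathcal D$ but not on any tiered ordering.

**Lemma 1.** *Let $\mathcal D\in[\mathcal C]$ encode $\tau$. An edge $u\to v$ of $\mathcal D_{\mathcal U}$ is directed in $\mathcal C_\tau$ if and only if $\tau(o(u,v))<\tau(v)$.*

In general, two pieces of background knowledge can jointly orient an edge that neither orients alone. This cannot happen when one of them is tiered.

**Theorem 1.** *Let $\tau$ be a tiered ordering.*

*(a) $\tau$ is consistent with $\mathcal H$ if and only if it is consistent with $\mathcal C$ and no edge has opposite directions in $\mathcal H$ and $\mathcal C_\tau$.*

*(b) In that case, the directed edges of $\mathcal H_\tau$ are those of $\mathcal H$ together with those of $\mathcal C_\tau$. An undirected edge $u-v$ of $\mathcal H$ becomes $u\to v$ if and only if $\mathcal U$ has an unshielded path $\langle w,\dots,u,v\rangle$, possibly with $w=u$, such that $\tau(w)<\tau(v)$.*

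*(c) Consistency can be decided, and $\mathcal H_\tau$ constructed, in time $O(p+m)$.*

## 4 Comparing tiered background knowledge

### 4.1 Equivalence and informativeness

According to Theorem 2 of Bang and Didelez (2023), two compatible orderings are equivalent given $\mathcal C$ exactly when they agree on two kinds of edges in $\mathcal U$: the first cross-tier edges on earliest unshielded paths, and the fully shielded cross-tier edges. An edge is fully shielded if its ends are adjacent to the same other nodes. A path is earlier than another if one of its nodes has a lower tier than all nodes of the other, and it is earliest if it shares no subpath with an earlier path. These conditions are not sufficient.

**Example 1.** Let $\mathcal C$ be the undirected triangle on $a,b,c$ together with the edge $c-d$. On $(a,b,c,d)$, let
$$\tau_1=(1,2,3,3),\qquad \tau_2=(1,2,2,2).$$
The DAG that follows the alphabetical order encodes both orderings, and $\tau_1$ refines $\tau_2$.

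The only fully shielded edge is $a-b$, and both orderings make it cross-tier. The unshielded paths with more than one edge are $\langle a,c,d\rangle$ and $\langle b,c,d\rangle$. Under both orderings, the first has $a\to c$ as its first cross-tier edge, and the second is not earliest because it shares $c-d$ with the first. The single edges $b-c$ and $c-d$ are not earliest either, since they lie on the earlier path $\langle a,b,c,d\rangle$.

The criterion therefore declares the orderings equivalent. Yet $\mathcal C_{\tau_1}$ contains $b\to c$, whereas $b-c$ is undirected in $\mathcal C_{\tau_2}$: the order $a,c,b,d$ also gives a DAG in $[\mathcal C]$ that encodes $\tau_2$.

The edge $b\to c$ lies on an unshielded path, but nothing can orient it through Meek's first rule. This is the property that matters.

**Definition 4 (Primary edge).** Let $\mathcal G=\mathcal H_\tau$. A directed edge $u\to v$ of $\mathcal G$ is *primary* if it is undirected in $\mathcal H$ and every parent of $u$ in $\mathcal G$ is adjacent to $v$.

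**Theorem 2.** *Let $\tau$ be consistent with $\mathcal H$, let $\mathcal G=\mathcal H_\tau$, and let $\sigma$ be any tiered ordering.*

*(a) $\sigma$ is consistent with $\mathcal H$ and equivalent to $\tau$ if and only if*

- *(i) $\sigma(u)=\sigma(v)$ for every edge $u-v$ of $\mathcal G$, and $\sigma(u)\le\sigma(v)$ for every edge $u\to v$ of $\mathcal G$; and*
- *(ii) $\sigma(u)<\sigma(v)$ for every primary edge $u\to v$ of $\mathcal G$.*

*(b) Let $\sigma$ be consistent with $\mathcal H$. Then $\sigma$ is at least as informative as $\tau$ if and only if, for every primary edge $u\to v$ of $\mathcal G$, there is an unshielded path $\langle w,\dots,u,v\rangle$ in $\mathcal U$, possibly with $w=u$, such that $\sigma(w)<\sigma(v)$. It is more informative if and only if, in addition, some undirected edge of $\mathcal G$ is cross-tier for $\sigma$.*

*(c) The primary edges can be listed, and the properties in (a) and (b) decided, in time $O(p+m)$.*

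In Example 1, the primary edges of $\mathcal C_{\tau_1}$ are the three edges of the triangle. The orderings equivalent to $\tau_1$ are therefore those with $\sigma(a)<\sigma(b)<\sigma(c)\le\sigma(d)$. The orderings equivalent to $\tau_2$ are those with $\sigma(a)<\sigma(b)=\sigma(c)\le\sigma(d)$.

### 4.2 The canonical ordering

Call a walk in $\mathcal G$ *forward* if it traverses no directed edge against its direction. Define
$$\tau^*(v)=1+\max\{\text{number of primary edges on a forward walk ending at }v\}.$$

**Corollary 1.** *Let $\tau$ and $\sigma$ be consistent with $\mathcal H$.*

*(a) The class of orderings equivalent to $\tau$ is closed under pointwise minima, maxima and sums. Its pointwise smallest member is $\tau^*$, and no member has fewer tiers.*

*(b) $\sigma$ and $\tau$ are equivalent if and only if $\sigma^*=\tau^*$. The ordering $\tau^*$ can be computed in time $O(p+m)$.*

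*(c) If $\mathcal H=\mathcal C$ and $\sigma$ is at least as informative as $\tau$, then $\tau^*\le\sigma$ pointwise, and $\sigma$ has at least as many tiers as $\tau^*$.*

So a single ordering places every variable as early as the given information permits. It cannot in general be found by merging consecutive tiers.

**Example 2.** Let $\mathcal H=\mathcal C$ consist of $k$ disjoint edges $a_i-b_i$, and let $\tau$ be the total order $a_1,b_1,\dots,a_k,b_k$. Merging consecutive tiers without losing information leaves at least $k+1$ tiers. The canonical ordering has two: $\tau^*(a_i)=1$ and $\tau^*(b_i)=2$.

### 4.3 The number of tiers needed for a CPDAG

In this subsection $\mathcal H=\mathcal C$. For $\mathcal D\in[\mathcal C]$, let $t(\mathcal D)$ be the smallest number of tiers of an ordering that identifies $\mathcal D$, meaning $\mathcal C_\tau=\mathcal D$. The true DAG is unknown, so we are interested in
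$$T_{\min}=\min_{\mathcal D\in[\mathcal C]}t(\mathcal D),\qquad T_{\max}=\max_{\mathcal D\in[\mathcal C]}t(\mathcal D).$$
An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ (Chickering, 1995).

**Theorem 3.**

*(a) $t(\mathcal D)-1$ is the largest number of covered edges on a directed path in $\mathcal D$.*

*(b) $T_{\max}$ is the smallest $T$ such that every ordering consistent with $\mathcal C$ is equivalent to one with at most $T$ tiers.*

*(c) $T_{\min}$ and $T_{\max}$ can be computed from $\mathcal C$ in polynomial time.*

With fewer than $T_{\min}$ tiers some edge must stay undirected, and more than $T_{\max}$ tiers are never needed. Both numbers are available before any expert is consulted, even though $[\mathcal C]$ may be exponentially large.

### 4.4 The best ordering with a given number of tiers

Give each undirected edge $e$ of $\mathcal H$ a rational weight $\lambda_e\ge0$. The *gain* of a consistent ordering $\sigma$ is the total weight of those edges that are directed in $\mathcal H_\sigma$. With unit weights and $\mathcal H=\mathcal C$, this is the count of new orientations used in the simulations of Bang and Didelez (2023).

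**Theorem 4.**

*(a) Let $\mathcal D\in[\mathcal H]$ and $T\ge1$ be given. Among the orderings $\sigma:\mathbf V\to\{1,\dots,T\}$ encoded by $\mathcal D$, one with the largest gain $F(T)$ can be found in polynomial time. Moreover, for $T\ge2$,*
$$F(T+1)-F(T)\le F(T)-F(T-1).$$
*Both statements remain true, for the feasible values of $T$, if integer bounds are imposed on any of the values $\sigma(v)$ and differences $\sigma(v)-\sigma(u)$.*

*(b) Given only a CPDAG $\mathcal C$ and an integer $k$, it is NP-complete to decide whether some consistent ordering with at most two tiers orients at least $k$ edges of $\mathcal U$.*

Part (a) can be used without knowing the true DAG. Suppose an expert has supplied a correct ordering $\tau$ with many tiers. Take any $\mathcal D\in[\mathcal H_\tau]$ and impose condition (i) of Theorem 2. The result is the best ordering with at most $T$ tiers whose correctness follows from $\mathcal H$ and $\tau$. Further bounds can express that a variable is measurable only in certain waves.

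Part (b) contrasts with Theorem 3, by which we can decide in polynomial time whether some ordering with at most $T$ tiers orients *all* edges.

**Example 3.** Let $\mathcal H=\mathcal C$ consist of two undirected triangles, on $a,b,c$ and on $c,d,e$, with unit weights. Let $\mathcal D$ follow the alphabetical order. The edge $b\to c$ has origin $b$, the edge $d\to e$ has origin $d$, and the other four edges have origin $a$. Lemma 1 gives $F(1),\dots,F(4)=0,4,5,6$, so $t(\mathcal D)=4$. A DAG in which $c$ comes first needs only three tiers. Here $T_{\min}=3$ and $T_{\max}=4$.

## 5 Relation to other work

Bang and Didelez (2023) proved that Meek's first rule suffices to construct $\mathcal C_\tau$ and that $\mathcal C_\tau$ is a chain graph with chordal components. Our proof of Lemma 1 recovers both facts. Their Corollary 4 proposes a sufficient condition for greater informativeness, whereas Theorem 2(b) is necessary and sufficient. Subsequent work on tiers has addressed estimation from finite samples (Bang et al., 2024) and latent variables (Bang and Didelez, 2025).

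The closest general results are those of Fang et al. (2022). They test equivalence of pairwise knowledge in polynomial time, and they show that an MPDAG has a unique minimal generating set of directed edges. Ahn et al. (2026) prove a related anti-exchange property of Meek's rules. The idea of comparing restricted classes through generating edges comes from this line of work, and our primary edges are a generating set defined by the first rule alone. Fang and He (2020) translate non-ancestral statements into directed edges, which covers the "if" direction of the path condition in Theorem 1(b). Studený (2004) describes when components of a chain graph without flags can be merged without changing its model. These works do not optimise over tiered orderings.

Several of our tools have counterparts for interventions. Choo and Shiragur (2023) showed that ancestry in a connected DAG without v-structures forms a tree, and that the single-node interventions orienting an edge form an interval in this tree. Lemma 1 is an analogue for tiers. Ghassami et al. (2018) showed that the orientations from two sets of interventions combine by union. In Theorem 1, one of the two parts is arbitrary edge knowledge. Theorem 3(a) parallels the result of Choo et al. (2022) that interventions identify a DAG exactly when they separate all its covered edges.

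General PDAGs can be maximally oriented in cubic time, and linear time is known in some structured cases; see Luttermann et al. (2023). Our algorithm adapts maximum cardinality search (Tarjan and Yannakakis, 1984) and the edge labelling of Chickering (1995). The recursion behind Theorem 3(c) borrows the idea of picking an initial maximal clique from the counting algorithm of Wienöbst et al. (2021). To our knowledge, the canonical ordering, the computation of $T_{\min}$ and $T_{\max}$, and Theorem 4 are new.

## 6 Discussion

The orderings that carry the same information form the solution set of a simple system of comparisons. This gives a linear-time test of equivalence and a canonical representative with the fewest tiers. Once a reference DAG is fixed, each orientation depends on one comparison, so tiers can be allocated optimally, and additional tiers have diminishing returns.

We have assumed causal sufficiency and a correct CPDAG. Orderings that are equivalent in our sense may still behave differently when the graph is estimated from data. Theorem 4 also concerns only weighted counts of edges. We leave open the complexity of other objectives, such as minimising the number of remaining DAGs.

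# Supplement

## A Terminology

A path $\langle v_1,\dots,v_k\rangle$ is *unshielded* if $v_{i-1}$ and $v_{i+1}$ are non-adjacent for all $1<i<k$. A *v-structure* is an unshielded path $a\to b\leftarrow c$. A *partially directed cycle* is a cycle with at least one directed edge in which all directed edges point the same way round. A *chain graph* has no such cycle, and its *chain components* are the connected components of its undirected part.

A *clique* is a possibly empty set of pairwise adjacent nodes. An orientation of an undirected graph is *perfect* if it is acyclic and the parents of each node form a clique. A set of nodes *comes first* in an orientation if no edge enters it from outside.

## B Previous results

**(F1)** A CPDAG is a chain graph with chordal chain components, and all nodes of a chain component have the same parents (Andersson et al., 1997). In particular, adjacent nodes in one chain component of $\mathcal C$ are joined by an edge of $\mathcal U$.

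**(F2)** The DAGs in $[\mathcal C]$ are exactly the graphs obtained from $\mathcal C$ by orienting $\mathcal U$ perfectly (Meek, 1995; Andersson et al., 1997).

**(F3)** A chordal graph has at most as many maximal cliques as nodes. It has a perfect orientation in which any prescribed clique comes first, in any prescribed order: start maximum cardinality search with that clique. Whether a node order gives a perfect orientation can be tested in linear time (Tarjan and Yannakakis, 1984).

**(F4)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). Hence, if an unshielded path $w\to u\to v$ occurs in some DAG of $[\mathcal C]$, then every DAG of $[\mathcal C]$ that contains $w\to u$ also contains $u\to v$. This is Meek's first rule.

## C Proofs for Section 3

Fix $\mathcal D\in[\mathcal C]$, and let $P(v)$ be the set of parents of $v$ in $\mathcal D_{\mathcal U}$. It is a clique by (F2), so
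$$x,y\in P(v)\ \text{ and }\ x\text{ is a proper ancestor of }y\quad\Longrightarrow\quad x\in P(y).\tag{1}$$
If $P(v)\neq\emptyset$, let $\ell(v)$ be its last node in a topological order. Then
$$P(v)\subseteq P(\ell(v))\cup\{\ell(v)\}.\tag{2}$$
By induction, the proper ancestors of $v$ in $\mathcal D_{\mathcal U}$ are $\ell(v),\ell(\ell(v)),\dots$, so they are linearly ordered.

### C.1 Proof of Lemma 1

Define sets $R(v)\subseteq P(v)$ along a topological order as follows. For $u\in P(v)$,
$$u\in R(v)\iff \tau(u)<\tau(v)\ \text{ or }\ R(u)\not\subseteq P(v).\tag{3}$$
A node $x\in P(u)$ lies outside $P(v)$ exactly when $x\to u\to v$ is unshielded. Unwinding (3), we have $u\in R(v)$ if and only if some unshielded directed path in $\mathcal D_{\mathcal U}$ ends with $u\to v$ and begins with a cross-tier edge. Tiers do not decrease along directed paths, so this holds if and only if $\tau(o(u,v))<\tau(v)$.

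Let $\mathcal G'$ be obtained from $\mathcal C$ by directing $u\to v$ whenever $u\in R(v)$. We must show that $\mathcal G'=\mathcal C_\tau$. By (F4), every directed edge of $\mathcal G'$ is in $\mathcal C_\tau$. For the converse we use the following claim.

**Claim.** If $u\in P(v)\setminus R(v)$, then $R(u)=R(v)$.

We use induction on $v$ in topological order. By (3), $\tau(u)=\tau(v)$ and $R(u)\subseteq P(v)$.

Let $w\in R(u)$, so that $w\in P(v)$. If $\tau(w)<\tau(u)$, then $w\in R(v)$. Otherwise there is some $x\in R(w)\setminus P(u)$. This node is a proper ancestor of $u$, so $x\notin P(v)$ by (1). Again $w\in R(v)$.

Now let $w\in R(v)$. Then $w\ne u$, and the two nodes are adjacent. If $\tau(w)<\tau(v)=\tau(u)$, then $w\in R(u)$. Otherwise $\tau(w)=\tau(u)$ and $R(w)\not\subseteq P(v)$, so $R(w)\neq R(u)$. The induction hypothesis, applied to the edge between $u$ and $w$, shows that $w\in R(u)$ or $u\in R(w)$. Suppose that $u\in R(w)$. Every node of $R(u)$ is then a proper ancestor of $w$ and lies in $P(v)$, so $R(u)\subseteq P(w)$ by (1). This contradicts (3). Hence $w\in R(u)$, and the claim follows.

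Let $B$ be a connected component of the undirected part of $\mathcal G'$. By (3), the claim and (F1), all nodes of $B$ have the same tier and the same parents in $\mathcal G'$. No node is its own parent, so none of these parents lies in $B$. Thus $B$ induces an undirected graph in $\mathcal G'$, which is chordal because it is an induced subgraph of $\mathcal U$.

The graph $\mathcal G'$ has no partially directed cycle. Indeed, on such a cycle we could replace each stretch $a\to b-\dots-b'$ by $a\to b'$ and obtain a closed directed walk in $\mathcal D$.

Now orient each component $B$ perfectly, in any way. The result is acyclic and encodes $\tau$. The parents of $v\in B$ along edges of $\mathcal U$ consist of a clique in $B$ and the clique $R(v)$, whose nodes are adjacent to all of $B$. So these parents form a clique, and the result lies in $[\mathcal C]$ by (F2). By (F3), every undirected edge of $\mathcal G'$ can receive either direction. Hence $\mathcal G'=\mathcal C_\tau$. ∎

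We record two consequences. The first was shown in the proof.

**(P)** $\mathcal C_\tau$ is a chain graph. Its chain components are induced subgraphs of $\mathcal U$, and the nodes of a component have the same parents. Any perfect orientations of the components give a DAG in $[\mathcal C_\tau]$.

The second is that, for $P(v)\ne\emptyset$ and $\ell=\ell(v)$,
$$R(v)=\begin{cases}R(\ell)&\text{if }\tau(\ell)=\tau(v)\text{ and }R(\ell)\subseteq P(v),\\ P(v)&\text{otherwise.}\end{cases}\tag{4}$$
The first case is the claim. In the second case $\ell\in R(v)$. A node $u\in P(v)\setminus R(v)$ would then have $\ell\in R(v)=R(u)$, which is impossible because $\ell$ is last in $P(v)$.

### C.2 Proof of Theorem 1

*(a) and (b).* A DAG in $[\mathcal H]$ that encodes $\tau$ contains the directed edges of both $\mathcal H$ and $\mathcal C_\tau$. So the conditions in (a) are necessary, and all these edges are directed in $\mathcal H_\tau$.

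Conversely, assume the conditions in (a). Take any $\mathcal D'\in[\mathcal H]$, and orient the chain components of $\mathcal C_\tau$ as in $\mathcal D'$. These orientations are perfect, so by (P) we obtain a DAG in $[\mathcal C_\tau]$. Each directed edge of $\mathcal H$ either has the same direction in $\mathcal C_\tau$ or is copied from $\mathcal D'$. The new DAG therefore lies in $[\mathcal H]$, and $\tau$ is consistent with $\mathcal H$. As $\mathcal D'$ varies, an edge that is undirected in both $\mathcal H$ and $\mathcal C_\tau$ takes both directions. This proves (a) and the first statement of (b).

If $u-v$ becomes $u\to v$, then $u\to v$ is in $\mathcal C_\tau$, and Lemma 1 provides the required path. Conversely, suppose that the path exists and that some DAG in $[\mathcal H_\tau]$ contains $v\to u$. Edges of $\mathcal U$ form no v-structure, so the whole path is directed from $v$ to $w$. This contradicts $\tau(w)<\tau(v)$.

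*(c)* Visit the nodes one at a time. Among the unvisited nodes of the lowest remaining tier, always choose one with the most visited neighbours in $\mathcal U$. We show that if $\tau$ is consistent with $\mathcal C$, then the order of visits orients $\mathcal U$ perfectly.

By (F3) and (F4), $\mathcal U$ is itself a CPDAG. Let $\tau_i$ place the first $i$ visited nodes in tiers $1,\dots,i$, in order, and every other node $x$ in tier $i+\tau(x)$. We prove by induction that $\tau_i$ is consistent with $\mathcal U$. This holds for $\tau_0=\tau$, and the case $i=p$ is our assertion.

Take a perfect orientation of $\mathcal U$ that encodes $\tau_i$, and define $P$, $\ell$ and $R$ from it and from $\tau_i$. Let $S$ be the set of visited nodes and $v$ the next node. Since $S$ comes first, the visited neighbours of any $x\notin S$ are $P(x)\cap S$.

Follow $v,\ell(v),\ell(\ell(v)),\dots$ for as long as these nodes exist and lie outside $S$. This gives a path $a_0\to\dots\to a_k=v$ with $P(a_0)\subseteq S$. Every $a_j$ has the same tier as $v$, because that tier is the lowest remaining one. By (2),
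$$P(a_k)\cap S\subseteq\dots\subseteq P(a_1)\cap S\subseteq P(a_0),$$
and the choice of $v$ forces equality throughout. All edges into $a_0$ are cross-tier for $\tau_i$, so $R(a_0)=P(a_0)$. Applying (4) along the path gives $R(v)=P(a_0)\subseteq S$.

By (P) and (F3), we may reorient the chain component of $v$ in $\mathcal U_{\tau_i}$ so that $v$ comes first in it. All parents of $v$ then lie in $S$, so the new orientation encodes $\tau_{i+1}$. This completes the induction.

With (F2), it follows that $\tau$ is consistent with $\mathcal C$ exactly when it does not decrease along any directed edge of $\mathcal C$ and the order of visits orients $\mathcal U$ perfectly. In that case we have found some $\mathcal D\in[\mathcal C_\tau]$.

The search takes linear time if the unvisited nodes of the current tier are kept in buckets by their number of visited neighbours. Starting a tier costs at most a constant times its size plus its largest degree, and each edge causes one update. The test for a perfect orientation is linear by (F3). Recursion (4) costs $O(1+|P(v)|)$ at $v$, because the inclusion need only be tested when $|R(\ell)|\le|P(v)|$. This yields $\mathcal C_\tau$. By (a) and (b), one pass through the edges of $\mathcal H$ finishes the computation. ∎

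## D Proofs for Section 4

### D.1 Proof of Theorem 2

We first note that condition (i) holds if and only if every DAG in $[\mathcal G]$ encodes $\sigma$, since each undirected edge of $\mathcal G$ takes both directions. Thus
$$\text{(i)}\iff \sigma\text{ is consistent with }\mathcal H\text{ and }[\mathcal G]\subseteq[\mathcal H_\sigma].\tag{5}$$

*(b)* By Theorem 1(b), the path condition says that all primary edges of $\mathcal G$ are in $\mathcal H_\sigma$. It is therefore necessary.

Assume that it holds. We show that each directed edge $u\to v$ of $\mathcal G$ is in $\mathcal H_\sigma$, by induction on the position of $v$ in a topological order of some DAG in $[\mathcal G]$. This is clear if the edge is primary or is directed in $\mathcal H$. Otherwise $\mathcal G$ contains an edge $w\to u$ with $w$ not adjacent to $v$. By induction $w\to u$ is in $\mathcal H_\sigma$, and by (F4) so is $u\to v$.

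Now let $\sigma$ be at least as informative as $\tau$. The inequalities in (i) then hold automatically. By (5), we have $[\mathcal H_\sigma]\ne[\mathcal G]$ exactly when one of the equalities in (i) fails.

*(a)* Assume (i) and (ii). By (5), $\sigma$ is consistent and $[\mathcal G]\subseteq[\mathcal H_\sigma]$. Part (b) with $w=u$ gives the reverse inclusion.

Conversely, let $\mathcal H_\sigma=\mathcal G$. Then (i) holds by (5). Let $u\to v$ be primary, and suppose that $\sigma(u)=\sigma(v)$. By (b), there is an unshielded path $\langle w,\dots,u,v\rangle$ in $\mathcal U$ with $\sigma(w)<\sigma(v)=\sigma(u)$. In particular $w\ne u$. Let $x$ be the node before $u$ on this path. Theorem 1(b), applied to $\mathcal C$ and the subpath ending at $u$, shows that $x\to u$ is in $\mathcal C_\sigma$, and hence in $\mathcal G$. But $x$ is not adjacent to $v$, so $u\to v$ is not primary. This contradiction proves (ii).

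*(c)* The properties in (a) and (b) are decided by computing $\mathcal H_\tau$ and $\mathcal H_\sigma$ with Theorem 1(c) and comparing their edges.

To list the primary edges, use the DAG $\mathcal D\in[\mathcal C_\tau]$ and the sets $R$ found in Section C.2. Let $u\to v$ be directed in $\mathcal G$ and undirected in $\mathcal H$. Every parent of $u$ in $\mathcal H$ is adjacent to $v$, since otherwise (F4) would direct the edge in $\mathcal H$. The remaining parents of $u$ in $\mathcal G$ lie in $R(u)$. So the edge is primary exactly when $R(u)\subseteq P(v)$.

List $P(v)$ in topological order as $u_1,\dots,u_k$; one bucket sort does this for all $v$. Since $P(v)$ is a clique and $\mathcal C_\tau$ is a chain graph, nodes in the same chain component of $\mathcal C_\tau$ are consecutive in this list. If $u_j$ is the first of them in the component of $u_i$, then $R(u_i)\cap P(v)=\{u_1,\dots,u_{j-1}\}$. Hence $R(u_i)\subseteq P(v)$ exactly when $|R(u_i)|=j-1$. One scan of the list settles all edges into $v$. ∎

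### D.2 Proof of Corollary 1

*(a)* Conditions (i) and (ii) of Theorem 2 are preserved by pointwise minima, maxima and sums. An ordering that satisfies them does not decrease along a forward walk, and it increases at every primary edge. Hence $\tau^*$ is finite and is a pointwise lower bound for the class. Extending a walk by one edge shows that $\tau^*$ itself satisfies (i) and (ii). A member with $T$ tiers can be renumbered to take the values $1,\dots,T$ without leaving the class, so $\tau^*$ has at most $T$ tiers.

*(b)* The first statement follows from (a). To compute $\tau^*$, replace each undirected edge of $\mathcal G$ by two opposite arcs. No primary edge lies within a strongly connected component, since $\tau^*$ is finite. Contract these components and compute longest paths in the resulting DAG, with length one for primary edges and zero for all others. Each step takes linear time.

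*(c)* Let $\rho(v)$ be the minimum of $\sigma$ over the chain component of $v$ in $\mathcal G=\mathcal C_\tau$. We show that $\rho$ satisfies (i) and (ii). Then $\tau^*\le\rho\le\sigma$, and the statement about the number of tiers follows by renumbering $\sigma$.

Fix $\mathcal D\in[\mathcal C_\sigma]\subseteq[\mathcal G]$. The equalities in (i) are clear. Let $u\to v$ be in $\mathcal G$, and choose $v'$ in the component of $v$ with $\sigma(v')=\rho(v)$. By (P), $u\to v'$ is in $\mathcal G$. Hence $\rho(u)\le\sigma(u)\le\sigma(v')=\rho(v)$.

Suppose that $u\to v$ is primary. Then $u$, $v$ and $v'$ lie in one chain component of $\mathcal C$. Each parent of $u$ in $\mathcal G$ is adjacent to $v$. It is a parent of $v$ because $\mathcal G$ is a chain graph, and so it is a parent of $v'$.

The edge $u\to v'$ is in $\mathcal C_\sigma$. By Lemma 1, $\mathcal D_{\mathcal U}$ has an unshielded directed path $w\to\dots\to u\to v'$ with $\sigma(w)<\sigma(v')$. If any edge before the last were directed in $\mathcal G$, then by (F4) the path's edge into $u$ would be directed too. This would give a parent of $u$ not adjacent to $v'$. So $w$ lies in the component of $u$, and $\rho(u)\le\sigma(w)<\sigma(v')=\rho(v)$. ∎

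### D.3 Proof of Theorem 3

*(a)* Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995), so covered edges lie in $\mathcal U$. By (F1) and (2), they are exactly the edges $\ell(v)\to v$ with $P(\ell(v))\subseteq P(v)$.

We have $\mathcal C_\tau=\mathcal D$ if and only if $\mathcal D$ encodes $\tau$ and $R(v)=P(v)$ for all $v$. By (4) and induction, this holds if and only if $\tau$ does not decrease along any edge and increases along every covered edge. The smallest such $\tau$ assigns to $v$ one plus the largest number of covered edges on a directed path ending at $v$.

*(b)* Let $\tau$ be consistent, and take $\mathcal D\in[\mathcal C_\tau]$. An ordering that identifies $\mathcal D$ is at least as informative as $\tau$. By Corollary 1(c), $\tau^*$ has at most $t(\mathcal D)\le T_{\max}$ tiers. On the other hand, an ordering that identifies a DAG with $t(\mathcal D)=T_{\max}$ has no equivalent ordering with fewer than $T_{\max}$ tiers.

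*(c)* For $W\subseteq\mathbf V$, let $N(W)$ be the set of nodes outside $W$ that have a neighbour in $W$ in the graph $\mathcal U$. Call $W\neq\emptyset$ a *block* if it is connected in $\mathcal U$ and $N(W)$ is a clique. The chain components of $\mathcal C$ are blocks with $N(W)=\emptyset$.

An *orientation of the block* $W$ is a perfect orientation of the subgraph of $\mathcal U$ on $W\cup N(W)$ in which $N(W)$ comes first. We disregard the order within $N(W)$, which can be changed freely. Such an orientation exists by (F3).

*Step 1: roots.* In an orientation of $W$, exactly one node $r\in W$ has no parent in $W$. Indeed, a shortest path in $W$ between two such nodes would contain a v-structure. We call $r$ the *root*. Every other $v\in W$ has $\ell(v)\in W$, so repeated application of $\ell$ leads from $v$ to $r$. Thus $r$ is an ancestor of all of $W$, and (2) gives $P(v)\cap N(W)\subseteq P(r)$. Each node of $N(W)$ is a parent of some $v\in W$, so $P(r)=N(W)$.

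*Step 2: decomposition.* Call a maximal clique $K$ of $\mathcal U$ *admissible* for $W$ if $N(W)\subsetneq K\subseteq W\cup N(W)$. Each connected component $W'$ of $W\setminus K$ then has $N(W')\subseteq K$, so it is a block. The orientations of $W$ are exactly those obtained as follows:

1. Choose an admissible $K$ and an order $x_1,\dots,x_k$ of $K\cap W$.
2. Set $P(x_i)=N(W)\cup\{x_1,\dots,x_{i-1}\}$.
3. Choose an orientation of each component $W'$ of $W\setminus K$.

Any such choice is acyclic and makes all parent sets cliques. Conversely, given an orientation, take a longest sequence $x_1,\dots,x_k$ in $W$ that satisfies item 2. By Step 1, $k\ge1$. The clique $K=N(W)\cup\{x_1,\dots,x_k\}$ comes first, so the orientation restricts to an orientation of each block $W'$. If $K$ were not maximal, a node adjacent to all of $K$ would lie in some $W'$, and then $N(W')=K$. By Step 1, the root of $W'$ would extend the sequence. Hence $K$ is admissible.

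*Step 3: a recursion.* Suppose that $\mathcal D\in[\mathcal C]$ induces an orientation of the block $W$, decomposed as in Step 2. Let $d(W)$ be the largest number of covered edges on a directed path of $\mathcal D$ that starts in $W$. The maximum is attained by a path from the root $x_1$. For $x\in K\cap W$, let $q(x)$ be the largest of the following numbers:

- $0$;
- $d(W')$, for the components $W'$ of $W\setminus K$ with $x\in N(W')$;
- $d(Q)$, for the chain components $Q$ of $\mathcal C$ that have $x$ as a parent.

We claim that
$$d(W)=\max\Big\{\max_{1\le i\le k}\big(i-1+q(x_i)\big),\ \max_{W':\,N(W)\subseteq N(W')}\big(|N(W')\cap W|+d(W')\big)\Big\},\tag{6}$$
where an empty maximum is omitted.

The covered edges within $K\cap W$ are the edges $x_i\to x_{i+1}$. A directed path from $x_1$ whose last node in $K$ is $x_i$ collects at most $i-1$ of them. It then stops, or it enters one of the sets $W'$ or $Q$ in the definition of $q(x_i)$. An edge from $x_i$ into $Q$ is not covered. An edge from $x_i$ into $W'$ is covered exactly when its head is the root of $W'$ and $N(W')=N(W)\cup\{x_1,\dots,x_i\}$. In that case the path has at most $i+d(W')$ covered edges, and $i=|N(W')\cap W|$. This proves "$\le$" in (6).

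For "$\ge$", follow $x_1\to\dots\to x_i$ and continue to the root of the relevant $W'$ or $Q$. This shows $d(W)\ge i-1+q(x_i)$. Next, let $N(W)\subseteq N(W')$ and $j=|N(W')\cap W|$. We have $j\ge1$ because $W$ is connected. If $N(W')\cap W=\{x_1,\dots,x_j\}$, then the edge from $x_j$ to the root of $W'$ is covered, so $d(W)\ge j+d(W')$. Otherwise $N(W')$ contains some $x_i$ with $i>j$, and $d(W)\ge i-1+d(W')\ge j+d(W')$. This proves (6).

*Step 4: optimisation.* Define $d_{\min}(W)$ by writing $d_{\min}$ for $d$ on the right of (6), including in $q$, and minimising over admissible $K$ and over orders of $K\cap W$. The recursion is well founded: treat the chain components of $\mathcal C$ in reverse topological order, and the blocks within each by increasing size.

The right side of (6) is non-decreasing in every value $d(W')$ and $d(Q)$. By induction, $d(W)\ge d_{\min}(W)$ for every DAG. Now make a minimising choice in each chain component and, recursively, in each resulting block. By Step 2 and (F2), these choices define one DAG in $[\mathcal C]$, and by (6) it attains equality in all these blocks. Part (a) gives
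$$T_{\min}=1+\max_Q d_{\min}(Q),$$
where $Q$ ranges over the chain components of $\mathcal C$. The same argument with maximising choices gives $T_{\max}=1+\max_Q d_{\max}(Q)$.

For fixed $K$, only the first term of (6) depends on the order. It is maximised by placing a node with the largest $q$ last. It is minimised by sorting in non-increasing order of $q$, since exchanging consecutive nodes with $q(x_i)<q(x_{i+1})$ cannot increase it. This is the classical earliest-due-date argument from scheduling.

Finally, each block in the recursion is a chain component of $\mathcal C$ or a connected component of $\mathcal U$ after the removal of a maximal clique. By (F3), there are at most $p+p^2$ such blocks, each with at most $p$ admissible cliques. The computation therefore takes polynomial time. ∎

### D.4 Proof of Theorem 4

*(a)* The origins can be computed in polynomial time, because $o(u,v)$ is the earliest node among $u$ and the nodes $o(x,u)$ with $x\in P(u)\setminus P(v)$. For an undirected edge $e$ of $\mathcal H$, let $h_e$ be its head in $\mathcal D$ and $o_e$ its origin. By Lemma 1 and Theorem 1(b), an ordering $\sigma$ encoded by $\mathcal D$ has gain
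$$\sum_e\lambda_e\min\{1,\ \sigma(h_e)-\sigma(o_e)\}.$$

Consider the linear programme that maximises $\sum_e\lambda_e(z_e-s_{o_e})$ over real variables $s_v$ and $z_e$, subject to
$$1\le s_v\le T,\qquad s_u\le s_v\ \text{ for }u\to v\text{ in }\mathcal D,\qquad s_{o_e}\le z_e\le s_{o_e}+1,\qquad z_e\le s_{h_e},$$
and to any additional bounds. For integer $s$, the best choice of $z$ makes the objective equal to the gain of $s$.

Each row of the constraint matrix has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. The matrix is therefore totally unimodular. The right-hand sides are integers and the feasible region is bounded, so an integer optimum exists whenever the programme is feasible, and it can be found in polynomial time (Schrijver, 1986, Chapter 19). The optimal value is thus $F(T)$.

The average of optimal solutions for $T-1$ and $T+1$ is feasible for the programme with bound $T$. Hence $2F(T)\ge F(T-1)+F(T+1)$.

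*(b)* The problem is in NP by Theorem 1(c). We reduce from the clique problem (Karp, 1972). Let $\Gamma$ be a graph with $n\ge3$ nodes whose largest clique has size $\omega$.

Take a set $Z$ of $n-2$ new nodes, and join all nodes of $K=V(\Gamma)\cup Z$ by undirected edges. Add a node $r$ that is not adjacent to $K$. To *attach a pair* to a non-empty set $S\subseteq K$ means to add two new nodes, joined by an undirected edge, each with parent set $S\cup\{r\}$. Attach two pairs to $\{u,v\}$ for every edge $uv$ of $\Gamma$, and attach $L=2n^2$ pairs to $Z$. Call the result $\mathcal C$.

Every directed edge of $\mathcal C$ lies in a v-structure $s\to x\leftarrow r$. All acyclic orientations of $K$ and of the pairs give DAGs with the same v-structures. So $\mathcal C$ is a CPDAG. Its chain components are complete, so an ordering is consistent exactly when it does not decrease along directed edges. By Theorem 1(b), it then orients exactly the cross-tier edges of $\mathcal U$.

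Consider orderings with values in $\{1,2\}$. A pair attached to $S$ can be split between the tiers exactly when $S\cup\{r\}$ lies in tier 1. Both its nodes can always be put in tier 2, and different pairs do not constrain each other.

If $Z\cup\{r\}$ is not contained in tier 1, then no pair attached to $Z$ is split. The number of oriented edges is then at most $(n-1)^2+n(n-1)<L$.

Otherwise, let $X$ be the set of nodes of $\Gamma$ in tier 1. Let $s=|X|$, and let $\nu$ be the number of pairs of nodes in $X$ that are non-adjacent in $\Gamma$. The largest number of oriented edges for this $X$ is
$$L+(n-2+s)(n-s)+2\Big(\binom s2-\nu\Big)=L+n(n-2)+s-2\nu.$$
Deleting one node from each non-adjacent pair leaves a clique of $\Gamma$, so $s-2\nu\le s-\nu\le\omega$. Equality holds when $X$ is a largest clique.

The maximum number of oriented edges is therefore $L+n(n-2)+\omega$. Thus $\Gamma$ has a clique of size $j$ if and only if some consistent ordering with at most two tiers orients at least $L+n(n-2)+j$ edges. ∎
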